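\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\MC}{MaxCut}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Safe Passage of Planar Spring Formations Through Disc Obstacles: A Max-Cut Law for the Critical Drive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines when a safety-filtered formation is guaranteed to get through an obstacle field. We consider planar double integrators that are coupled by virtual springs and pushed by constant drives through finitely many static, pairwise disjoint discs of radius at most $r$. Each agent smoothly clips its spring command and applies the standard high-order control barrier function filter. Collisions between agents are not constrained. Under two inequalities on the gains, we prove that the filter is always feasible with bounded acceleration, and that every admissible trajectory either crosses the field or approaches a set of rest points. We then find the exact worst-case critical drive $r\Gamma(\G)$ for every connected spring graph $\G$. For almost every choice of drives whose sum exceeds this value in norm, almost every admissible trajectory crosses. Below it, some field traps a formation of linear springs in an exponentially stable deadlock. The invariant $\Gamma(\G)$ equals $\sqrt2$ times the maximum cut of $\G$ for bipartite graphs and for uniform complete graphs of even order, and is within a factor $1.14$ of this value for all graphs. The results give a design rule for safe passage that needs no negotiation and depends on the weighted degree, but not on the number of agents.
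\end{abstract}

\section{Introduction}

A formation that meets an obstacle field has to avoid the obstacles, get to the other side, and recover its shape. Control barrier functions (CBFs) \cite{ames} and their high-order versions \cite{xiao} handle the first requirement by making the smallest correction to a nominal command that preserves safety. They give no guarantee for the other two, since a formation that stops forever is safe.

Butler, Leung, and Par\'e \cite{butler} study acceleration-controlled agents that are joined by virtual springs and pushed through circular obstacles by a constant signal. They prove safety provided that a negotiation between neighbors always returns admissible actions. Their simulations show a tree formation and a fully connected formation passing the obstacles, and they report a loss of safety at higher speeds. This leaves two basic questions about the model. Can the filter be kept feasible for all time with bounded acceleration? If so, when does the formation get through?

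The second question concerns the global dynamics of the filtered system. CBF-based controllers can create stable undesired equilibria \cite{reis,tan}. Mestres et al.\ \cite{mestres} show that safety filters can also create unbounded trajectories and limit cycles. They exclude limit cycles at high gain when the state is two-dimensional, whereas a planar formation of $n$ agents has $4n$ states. Grover et al.\ \cite{grover} characterize multi-robot deadlock as a balance of forces. Common remedies perturb the control \cite{wang}, perturb the formation reference \cite{xie}, or change the cost of the filter \cite{rostomyan}. The closest positive result that we know is due to Arslan and Koditschek \cite{arslan}, who prove almost global convergence of a projection law for one robot among separated discs. A single robot slides off a disc. In a formation, the springs can hold several agents against different discs, so passage depends on the whole graph.

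The contributions of this paper are as follows. All of them concern continuous-time planar agents, static pairwise disjoint discs, a smoothly clipped spring command with nonzero total drive, and the gain conditions of Assumption~\ref{as:gains}.
\begin{enumerate}
\item We prove that the high-order CBF filter stays feasible with bounded acceleration, and we give an explicit Lyapunov function for the filtered network. Every admissible trajectory either crosses the field or approaches the set of deadlocks (Theorems~\ref{thm:safe} and~\ref{thm:dichotomy}).
\item For every connected graph, we find the exact total drive above which crossing is guaranteed for almost all drives and admissible initial states (Theorem~\ref{thm:critical}). Exactness refers to the worst case over obstacle fields and over springs with given stiffness bounds.
\item We show that this critical drive is $\sqrt2\,r$ times the maximum cut, up to a factor $1.14$. The formula is exact for both graphs simulated in \cite{butler}, while computing the exact value in general is NP-hard (Theorem~\ref{thm:maxcut}).
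\item We derive a design rule that is independent of the number of agents. We also show that the threshold is attained by certain symmetric formations of linear springs that arrive slowly in their nominal shape, and asymptotically by stretched rings of the springs used in \cite{butler} (Section~\ref{sec:springs}).
\end{enumerate}

Several tools are adapted from other settings. The energy argument is modeled on second-order gradient projection over a fixed convex set \cite{antipin,attouch}. Here the set depends on the state and the free space is not convex. Testing stability with projected translations is a device of Lawson and Simons \cite{lawson}, and the genericity argument follows Spingarn and Rockafellar \cite{spingarn}. As in the simulations of \cite{butler}, we impose no collision constraints between agents. We do not analyze the negotiation algorithm of \cite{butler}, since the closed loop studied here does not need it.

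\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. For $a\in\R^2$, the vector $a^\perp$ is its rotation by $\pi/2$. Symbols without an agent index denote stacked vectors, such as $p=(p_1,\dots,p_n)$. The gradient with respect to $p_i$ is $\nabla_i$, and $\diam(p)=\max_{i,j}\|p_i-p_j\|$. The symbol $\succeq$ denotes the semidefinite order. ``Almost every'' and ``null'' refer to Lebesgue measure.

\section{Preliminaries}

Let $\G=([n],\E)$ be a connected undirected graph with $n\ge2$ and edge weights $k_{ij}>0$. Let $L$ be its Laplacian, $\Lambda$ the largest eigenvalue of $L$, and $d_{\max}=\max_iL_{ii}$, so that $\Lambda\le2d_{\max}$. Sums over $\E$ count each edge once. The quantity $\MC(\G)$ is the largest total weight of the edges between a vertex set and its complement.

Besides LaSalle's principle, we use the following known facts.
\begin{enumerate}
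\item[(F1)] Suppose that a point and finitely many linear inequalities depend continuously on a parameter. The projection of the point onto the feasible set is continuous wherever the inequalities are strictly feasible \cite{hogan}.
\item[(F2)] A continuous map on an open set that agrees at each point with one of finitely many $C^1$ maps is locally Lipschitz \cite[Sec.~4.1]{scholtes}.
\item[(F3)] The critical values of a $C^1$ map between manifolds of equal dimension form a null set (Sard's theorem).
\item[(F4)] If a hyperbolic equilibrium of a $C^1$ vector field has an eigenvalue with positive real part, then its local stable set is a $C^1$ manifold of positive codimension \cite[Sec.~2.7]{perko}.
\item[(F5)] For any unit vectors $y_1,\dots,y_n$, the Goemans--Williamson inequality \cite{gw} states that
\[
0.878\sum_{\E}k_{ij}\frac{1-y_i^\top y_j}{2}\le\MC(\G).
\]
\end{enumerate}

\section{Problem Formulation}

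Agent $i$ has unit mass and dynamics $\dot p_i=v_i$, $\dot v_i=u_i$ in $\R^2$. It can apply any acceleration with $\|u_i\|\le\bar u$, and it receives a constant drive $f_i\in\R^2$. We assume that the total drive $F=\sum_if_i$ is nonzero. After fixing an orientation of each edge, define
\[
W(p)=\sum_{\E}\Psi_{ij}(p_i-p_j),\qquad \Phi(p)=W(p)-f^\top p .
\]

\begin{assumption}\label{as:springs}
Each $\Psi_{ij}:\R^2\to[0,\infty)$ is $C^2$, satisfies $\nabla^2\Psi_{ij}\preceq k_{ij}I$, and has $\Psi_{ij}(y)/\|y\|\to\infty$ as $\|y\|\to\infty$.
\end{assumption}

Convexity is not required. Two examples will be used.
\begin{itemize}
\item \emph{Linear springs} with nominal shape $q\in\R^{2n}$ have $\Psi_{ij}(y)=\frac12k_{ij}\|y-q_i+q_j\|^2$.
\item \emph{Distance springs}, used in \cite{butler}, have $\Psi_{ij}(y)=\frac12k_{ij}(\|y\|-R_{ij})^2$. We smooth them near $y=0$, where their force is undefined. To do so, expand the square and replace $\|y\|$ in the cross term by a convex $C^2$ function that equals $\|y\|$ outside a small ball.
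\end{itemize}

\begin{assumption}\label{as:discs}
The obstacles $o\in\mathcal O$ are finitely many static, pairwise disjoint closed discs, with centers $p_o$ and radii $r_o\in[r_{\min},r]$, where $r_{\min}>0$.
\end{assumption}

The gaps between discs may be arbitrarily narrow. Following \cite{butler}, we use the barrier functions
\[
h_{i,o}=\|p_i-p_o\|^2-r_o^2,\qquad \phi_{i,o}=\dot h_{i,o}+\alpha_0h_{i,o},
\]
and the safety condition $\dot\phi_{i,o}+\alpha_1\phi_{i,o}\ge0$, where $\alpha_0,\alpha_1>0$. Set
\[
\beta=\alpha_0+\alpha_1,\qquad\kappa=\alpha_0\alpha_1,\qquad\bar v=\frac{\bar u}{2\beta}.
\]

The mass-spring law with damping $b>0$ is $-\nabla_i\Phi-bv_i$. It is unbounded, so we clip it. Let $\zeta:[0,\infty)\to[0,\bar u/2]$ be $C^1$, with $0\le\zeta'\le1$ and $\zeta(t)=t$ for $t\le\bar u/4$. Put $\sat(z)=\sigma(z)z$, where $\sigma(z)=\zeta(\|z\|)/\|z\|\in(0,1]$ and $\sigma(0)=1$. The formation command is
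\begin{equation}\label{eq:nominal}
u_i^f=\sat(z_i)-\beta v_i,\quad z_i=-\nabla_i\Phi+(\beta-b)v_i .
\end{equation}
It equals the mass-spring law whenever $\|z_i\|\le\bar u/4$. Agent $i$ applies $u_i=u_i^f-u_i^s$, where the correction $u_i^s$ solves
\begin{equation}\label{eq:qp}
\min_{u_i^s}\ \|u_i^s\|^2\quad\text{s.t.}\quad\dot\phi_{i,o}+\alpha_1\phi_{i,o}\ge0,\ \ \forall o\in\mathcal O .
\end{equation}

\begin{assumption}\label{as:gains}
The gains satisfy $b\beta>\Lambda$ and $\bar v\le\sqrt\kappa\,r_{\min}$.
\end{assumption}

Both inequalities hold once $\alpha_0$ and $\alpha_1$ are large enough. The set of \emph{admissible states} is
\[
\X=\{(p,v):h_{i,o}\ge0,\ \phi_{i,o}\ge0,\ \|v_i\|\le\bar v,\ \forall i,o\}.
\]
It contains every collision-free configuration at rest.

\begin{definition}
A trajectory \textbf{crosses} the field if $F^\top p_i(t)\to\infty$ for every $i\in[n]$. A \textbf{deadlock} is an equilibrium of the closed loop in $\X$.
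\end{definition}

In other words, crossing means that every agent leaves all obstacles behind for good. Our objective is to find the drives that guarantee it.

\section{Safety and Global Convergence}

\subsection{Feasibility with Bounded Acceleration}

Let $w_i=u_i+\beta v_i$ and $c_{i,o}=\kappa h_{i,o}+2\|v_i\|^2$. Differentiating $h_{i,o}$ twice gives
\begin{align*}
\dot\phi_{i,o}+\alpha_1\phi_{i,o}&=\ddot h_{i,o}+\beta\dot h_{i,o}+\kappa h_{i,o}\\
&=2(p_i-p_o)^\top w_i+c_{i,o}.
\end{align*}
Since $u_i^s=\sat(z_i)-w_i$, problem \eqref{eq:qp} says that $w_i$ is the projection of $\sat(z_i)$ onto the polygon
\[
\mathcal P_i=\{w\in\R^2:2(p_i-p_o)^\top w+c_{i,o}\ge0,\ \forall o\}.
\]

\begin{lemma}\label{lem:lipschitz}
Under Assumptions~\ref{as:springs}--\ref{as:gains}, the closed loop is defined and locally Lipschitz on an open set containing $\X$.
\end{lemma}
\begin{proof}
Fix a state in $\X$ and an agent $i$. The agent touches at most one disc, and $c_{i,o}>0$ for every other disc. If it touches $o$, a small positive multiple of $p_i-p_o$ satisfies all constraints strictly. If it touches none, $w=0$ does. By (F1), $w_i$ is defined and continuous near the state.

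We claim that no two constraints have the same boundary line. Suppose that $o$ and $o'$ do. By strict feasibility their half-planes are equal, so $p_i-p_o$ and $p_i-p_{o'}$ have the same direction. Call their lengths $\rho<\rho'$. Then $c_{i,o}/\rho=c_{i,o'}/\rho'$, and disjointness gives $\rho'-\rho>r_o+r_{o'}$. On the other hand, $\|v_i\|^2\le\kappa r_o^2$, $\rho\ge r_o$, and $\rho'\ge r_{o'}$ give
\[
\frac{c_{i,o}}{\rho}\le\kappa\Big(\rho+\frac{r_o^2}{\rho}\Big)\le\kappa(\rho+r_o)<\kappa(\rho'-r_{o'})\le\frac{c_{i,o'}}{\rho'},
\]
a contradiction.

Any two constraints that are active at $w_i$ therefore have independent normals. At nearby states these normals stay independent and no other constraint is active. By the optimality conditions and Carath\'eodory's theorem, $w_i-\sat(z_i)$ is a combination of at most two active normals. Thus $w_i$ is the projection of $\sat(z_i)$ onto the plane, onto one of these lines, or onto the intersection of two of them. Each of these finitely many maps is $C^1$ in the state, and (F2) applies.
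\end{proof}

\begin{theorem}\label{thm:safe}
Let Assumptions~\ref{as:springs}--\ref{as:gains} hold. Every solution that starts in $\X$ is unique, exists for all $t\ge0$, and stays in $\X$. Along it, $\|u_i^s\|\le\bar u/2$ and $\|u_i\|\le\bar u$. Discs at distance at least $\bar u/\kappa$ from agent $i$ can be omitted from \eqref{eq:qp}.
\end{theorem}
\begin{proof}
While the solution exists, $\dot\phi_{i,o}\ge-\alpha_1\phi_{i,o}$ gives $\phi_{i,o}\ge0$, and then $\dot h_{i,o}\ge-\alpha_0h_{i,o}$ gives $h_{i,o}\ge0$. Hence $0\in\mathcal P_i$, and the projection inequality gives
\begin{equation}\label{eq:proj}
(\sat(z_i)-w_i)^\top w_i\ge0 .
\end{equation}
It follows that $\|w_i\|^2+\|u_i^s\|^2\le\|\sat(z_i)\|^2\le\bar u^2/4$. The equation $\dot v_i=w_i-\beta v_i$ then preserves $\|v_i\|\le\bar v$, and $\|u_i\|\le\|w_i\|+\beta\bar v\le\bar u$. On bounded time intervals the solution stays in a compact subset of $\X$, so it is global.

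For the last claim, the bound $\|w_i\|\le\bar u/2$ remains true when constraints are omitted. If $\rho=\|p_i-p_o\|\ge r_o+\bar u/\kappa$, then $c_{i,o}\ge\kappa\rho(\rho-r_o)\ge\rho\bar u$. The constraint for $o$ then holds for every $\|w\|\le\bar u/2$.
\end{proof}

Thus both the correction and the applied acceleration respect the input limit, as \cite{butler} requires, without any exchange of safety requests.

\subsection{A Lyapunov Function for the Filtered Network}

The filter may act on an agent that is moving away from a disc, in which case it adds mechanical energy. We use instead
\begin{equation}\label{eq:V}
V(p,v)=\beta\Phi(p)+\nabla\Phi(p)^\top v+\tfrac12(b+\beta)\|v\|^2 .
\end{equation}

\begin{lemma}\label{lem:V}
Under Assumptions~\ref{as:springs}--\ref{as:gains}, every solution in $\X$ satisfies
\begin{equation}\label{eq:diss}
\dot V\le-\|u\|^2-(b\beta-\Lambda)\|v\|^2 .
\end{equation}
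There is also a constant $C$ such that, on $\X$,
\begin{equation}\label{eq:coercive}
V\ge\tfrac12\beta W(p)-\beta F^\top p_m-C,\quad\forall m\in[n].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:proj}, $\sigma(z_i)z_i^\top w_i\ge\|w_i\|^2$. Since $0<\sigma\le1$, we obtain $(z_i-w_i)^\top w_i\ge0$. Summing over the agents gives
\begin{equation}\label{eq:key}
(\nabla\Phi+bv+u)^\top(u+\beta v)\le0 .
\end{equation}
Consequently,
\begin{align*}
\dot V&=\nabla\Phi^\top(u+\beta v)+(b+\beta)u^\top v+v^\top\nabla^2\Phi\,v\\
&\le-\|u\|^2-b\beta\|v\|^2+v^\top\nabla^2\Phi\,v .
\end{align*}
Assumption~\ref{as:springs} gives $\nabla^2\Phi=\nabla^2W\preceq L\otimes I\preceq\Lambda I$, which proves \eqref{eq:diss}.

The same Hessian bound gives $0\le W(p-\nabla W/\Lambda)\le W-\|\nabla W\|^2/(2\Lambda)$. Hence $|\nabla\Phi^\top v|\le(\sqrt{2\Lambda W}+\|f\|)\sqrt n\,\bar v$. By connectivity and superlinear growth, for each $\epsilon>0$ there is a $C_\epsilon$ with
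\begin{equation}\label{eq:diam}
\diam(p)\le\epsilon W(p)+C_\epsilon .
\end{equation}
Finally, $f^\top p\le F^\top p_m+\diam(p)\sum_i\|f_i\|$. Substituting these estimates into \eqref{eq:V} with small $\epsilon$ proves \eqref{eq:coercive}.
\end{proof}

The obstacles enter this proof only through $0\in\mathcal P_i$, which says that braking with $u_i=-\beta v_i$ is always safe. For this reason, their number and arrangement play no role.

\subsection{Crossing or Deadlock}

Let $v^\star=F/(nb)$ and $\tilde\Phi(p)=W(p)-\sum_i(f_i-F/n)^\top p_i$. The function $\tilde\Phi$ is translation invariant, and it equals $W$ when the drives are equal.

\begin{theorem}\label{thm:dichotomy}
Let Assumptions~\ref{as:springs}--\ref{as:gains} hold. Every solution in $\X$ either crosses the field, or is bounded and has only deadlocks as limit points. If it crosses and $\|v^\star\|<\bar v/2$, then $v_i\to v^\star$ for all $i$, and the relative positions approach the set of critical points of $\tilde\Phi$.
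\end{theorem}
\begin{proof}
If $V\to-\infty$, then the solution crosses by \eqref{eq:coercive}. Otherwise, \eqref{eq:diss} gives $\int_0^\infty(\|u\|^2+\|v\|^2)\,dt<\infty$.

Let $T$ be the set of times at which every agent is at distance at least $\bar u/\kappa$ from every disc. For $t\in T$ we have $w_i=\sat(z_i)$ for all $i$. Either $\|u_i+\beta v_i\|\ge\bar u/4$ for some $i$, or $w_i=z_i$ for all $i$. In the second case, $\sum_i(u_i+bv_i)=F\ne0$, because the spring forces sum to zero. Thus $\|u\|^2+\|v\|^2$ has a positive lower bound on $T$, and $T$ has finite measure.

For $t\notin T$, some agent $m$ lies in a fixed bounded set. Since $V$ is nonincreasing, \eqref{eq:coercive} bounds $W$, and \eqref{eq:diam} then bounds $p$, uniformly in $t\notin T$. The speeds are bounded and $T$ has finite measure, so the whole solution is bounded. By LaSalle's principle and \eqref{eq:diss}, $u=v=0$ at every limit point.

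Now suppose that the solution crosses and $\|v^\star\|<\bar v/2$. After a finite time, $w_i=\sat(z_i)$ for all $i$. The Jacobian of $\sat$ is symmetric with eigenvalues $\zeta',\sigma\in[0,1]$. Integrating it along a segment gives
\[
(z-z')^\top(\sat z-\sat z')\ge\|\sat z-\sat z'\|^2 .
\]
Take $z=z_i$ and $z'=\beta v^\star$, for which $\sat z'=z'$. With $\tilde v_i=v_i-v^\star$, we have
\[
z_i-z'=-\nabla_i\tilde\Phi+(\beta-b)\tilde v_i,\quad w_i-z'=u_i+\beta\tilde v_i .
\]
Hence \eqref{eq:key} holds with $(\tilde\Phi,\tilde v)$ in place of $(\Phi,v)$. Define $\tilde V$ by making the same replacement in \eqref{eq:V}. Since $\tilde\Phi$ is translation invariant, the proof of Lemma~\ref{lem:V} gives
\[
\dot{\tilde V}\le-\|u\|^2-(b\beta-\Lambda)\|\tilde v\|^2,\qquad\tilde V\ge\tfrac12\beta W-\tilde C .
\]
The relative positions are therefore bounded. LaSalle's principle in relative coordinates gives $u=\tilde v=0$ at every limit point. There $\sat(z_i)=\beta v^\star$ has norm less than $\bar u/4$, so $z_i=\beta v^\star$ and $\nabla\tilde\Phi=0$.
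\end{proof}

In particular, the closed loop has no nonconstant periodic orbit in $\X$. For linear springs with equal drives, the only critical shape is the nominal one.

\section{Stability of Deadlocks}

For a collision-free configuration $p$, let $\mathcal I$ be the set of agents that touch a disc. For $i\in\mathcal I$, let $r_i$ be the radius of that disc and $\nu_i$ its outward unit normal at $p_i$.

At a deadlock, $v=0$ and $\sat(-\nabla_i\Phi)$ projects to $0\in\mathcal P_i$. Only the constraint of a touched disc is active at $0$. Hence $(p,0)$ is a deadlock if and only if there are \emph{loads} $\mu_i\ge0$ such that
\begin{equation}\label{eq:kkt}
\nabla_i\Phi=\mu_i\nu_i\ \ (i\in\mathcal I),\qquad\nabla_i\Phi=0\ \ (i\notin\mathcal I).
\end{equation}
This is a force balance of the kind found in \cite{grover}. Summing over the agents gives
\begin{equation}\label{eq:balance}
\sum_{i\in\mathcal I}\mu_i\nu_i=-F .
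\end{equation}
On the subspace of $\delta\in\R^{2n}$ with $\nu_i^\top\delta_i=0$ for $i\in\mathcal I$, define
\begin{equation}\label{eq:Q}
Q(\delta)=\delta^\top\nabla^2W\,\delta-\sum_{i\in\mathcal I}\frac{\mu_i}{r_i}\|\delta_i\|^2 .
\end{equation}
This is the Hessian of $\Phi$ when the touching agents slide along their circles.

\begin{definition}
A deadlock is \textbf{regular} if $\mu_i>0$ for all $i\in\mathcal I$ and $Q$ is nondegenerate.
\end{definition}

\begin{lemma}\label{lem:linear}
Under Assumptions~\ref{as:springs}--\ref{as:gains}, the closed loop is $C^1$ near a regular deadlock, and the deadlock is hyperbolic. It is exponentially stable if $Q$ is positive definite. Otherwise, its linearization has a positive eigenvalue.
\end{lemma}
\begin{proof}
For $i\notin\mathcal I$, we have $z_i=0$ and all constraints are strict, so $w_i=z_i$ nearby. For $i\in\mathcal I$, the vector $\sat(z_i)=-\sigma(z_i)\mu_i\nu_i$ strictly violates the constraint of the touched disc. Nearby, $w_i$ is therefore the projection onto that one line. The vector field is thus $C^1$, and the barrier $h_i$ of the touched disc obeys
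\[
\ddot h_i+\beta\dot h_i+\kappa h_i=0 .
\]
The manifold $\{h_i=\dot h_i=0,\ i\in\mathcal I\}$ is locally invariant, and its transverse eigenvalues are $-\alpha_0$ and $-\alpha_1$.

On this manifold, use coordinates $y_i$ centered at the deadlock: arc length for $i\in\mathcal I$ and Cartesian coordinates otherwise. The projection does not change tangential components, so
\[
\ddot y_i=\sigma(z_i)\Big(-\frac{\partial\Phi}{\partial y_i}+(\beta-b)\dot y_i\Big)-\beta\dot y_i .
\]
The term in parentheses vanishes at the deadlock. The linearization is therefore $M\ddot y+D\dot y+Hy=0$. Here $H$ is the matrix of $Q$, the matrix $M\succeq I$ is diagonal with entries $1/\sigma(z_i)$, and $D=\beta M-(\beta-b)I\succeq bI$.

An eigenvalue $\lambda$ with eigenvector $y$ satisfies
\[
(y^*My)\lambda^2+(y^*Dy)\lambda+y^*Hy=0 .
\]
The coefficients are real and the first two are positive, which excludes nonzero imaginary $\lambda$. Nondegeneracy of $H$ excludes $\lambda=0$. If $H\succ0$, all coefficients are positive and $\operatorname{Re}\lambda<0$. Otherwise, the least eigenvalue of $\lambda^2M+\lambda D+H$ is negative at $\lambda=0$ and positive for large real $\lambda$, so it vanishes at some $\lambda>0$.
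\end{proof}

\begin{lemma}\label{lem:generic}
Fix springs and obstacles satisfying Assumptions~\ref{as:springs} and~\ref{as:discs}. For almost every $f\in\R^{2n}$, all deadlocks are regular.
\end{lemma}
\begin{proof}
There are finitely many choices of $\mathcal I$ and of the touched discs, so we may fix one. Let $p_i$ range over its circle for $i\in\mathcal I$ and over $\R^2$ otherwise, and let $\mu\in\R^{\mathcal I}$. On this $2n$-dimensional manifold, define a $C^1$ map $\Theta$ into $\R^{2n}$ by
\[
\Theta_i(p,\mu)=\nabla_iW(p)-\mu_i\nu_i(p_i),
\]
omitting the last term for $i\notin\mathcal I$. Condition \eqref{eq:kkt} reads $\Theta(p,\mu)=f$. The derivative of $\Theta$ in the direction $(\delta,\delta\mu)$ has components
\[
(\nabla^2W\delta)_i-\mu_i\delta_i/r_i-\delta\mu_i\,\nu_i .
\]
The normal components can always be canceled by $\delta\mu$, so the derivative is singular exactly when $Q$ is degenerate. By (F3), the corresponding values of $f$ form a null set. The $C^1$ image of each hypersurface $\{\mu_i=0\}$ is also null.
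\end{proof}

\section{The Critical Drive}

\subsection{An Exact Threshold for Every Graph}

For unit vectors $\nu_1,\dots,\nu_n\in\R^2$, let $A(\nu)$ be the $n\times n$ matrix with entries $L_{ij}\,\nu_i^\top\nu_j$. Its quadratic form is
\begin{equation}\label{eq:A}
s^\top A(\nu)s=\sum_{\E}k_{ij}\|s_i\nu_i-s_j\nu_j\|^2 .
\end{equation}

\begin{definition}
A pair $(\nu,\gamma)$ with $\gamma\in[0,\infty)^n$ is \textbf{supportable} if $A(\nu)\succeq\diag(\gamma)$. The \textbf{pinning strength} of $\G$ is
\[
\Gamma(\G)=\max\Big\{\Big\|\sum_i\gamma_i\nu_i\Big\|:(\nu,\gamma)\text{ is supportable}\Big\}.
\]
\end{definition}

The maximum exists because $\gamma_i\le L_{ii}$. In words, $\Gamma(\G)$ is the largest net force that unit discs can exert while the springs keep the agents from sliding off.

\begin{theorem}\label{thm:critical}
Let Assumption~\ref{as:gains} hold.
\begin{enumerate}
\item[(i)] Fix any springs and obstacles satisfying Assumptions~\ref{as:springs} and~\ref{as:discs}. If $\|F\|>r\Gamma(\G)$, then no deadlock is asymptotically stable. For almost every $f$ with $\|F\|>r\Gamma(\G)$, the solution from almost every state in $\X$ crosses the field.
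\item[(ii)] Fix any $f$ with $0<\|F\|<r\Gamma(\G)$, and take linear springs whose nominal positions $q_i$ are sufficiently far apart. Then there are $n$ disjoint discs of radius $r$ that produce an exponentially stable deadlock. It attracts a subset of $\X$ of positive measure and persists under small changes of $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that $Q$ is positive semidefinite at a deadlock. For $i\notin\mathcal I$, set $\mu_i=0$ and choose any unit vector $\nu_i$. Given $s\in\R^n$, put $\delta_i=s_i\nu_i^\perp$. Since $\nabla^2W\preceq L\otimes I$ and $r_i\le r$,
\[
0\le Q(\delta)\le s^\top A(\nu)s-\sum_i\frac{\mu_i}{r}s_i^2 .
\]
Thus $(\nu,\mu/r)$ is supportable, and \eqref{eq:balance} gives $\|F\|\le r\Gamma(\G)$.

When $\|F\|>r\Gamma(\G)$, the form $Q$ therefore has a negative direction at every deadlock. Sliding in this direction gives arbitrarily close states of $\X$ at rest with a smaller value of $V$. By \eqref{eq:diss}, their solutions cannot converge to that deadlock.

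Now let $f$ also lie outside the null set of Lemma~\ref{lem:generic}. By Lemma~\ref{lem:linear}, all deadlocks are hyperbolic and have a positive eigenvalue. In particular, they are isolated and countable. The limit set of a bounded solution is connected, so by Theorem~\ref{thm:dichotomy} a solution that does not cross converges to one deadlock. At some integer time it lies in the local stable set of that deadlock, which is null by (F4). By Lemma~\ref{lem:lipschitz}, the backward flow maps are locally Lipschitz where defined, so they preserve null sets. The initial states that do not cross thus lie in a countable union of null sets.

(ii) Let $(\nu,\gamma^\star)$ attain $\Gamma(\G)>0$. We first show that $A(\nu)\succ0$. If $s\ne0$ and $s^\top A(\nu)s=0$, then \eqref{eq:A} and connectivity make all vectors $s_i\nu_i$ equal. Every $s_i$ is then nonzero, and supportability forces $\gamma^\star=0$, a contradiction.

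Put $\gamma_i=(1-\epsilon)\gamma_i^\star+\epsilon^2$. For small $\epsilon>0$ we have $\gamma_i>0$ and $r\|\sum_i\gamma_i\nu_i\|>\|F\|$, and also
\[
A(\nu)-\diag(\gamma)\succeq\epsilon A(\nu)-\epsilon^2I\succ0 .
\]
Scale $\gamma$ down and rotate all $\nu_i$ together so that $r\sum_i\gamma_i\nu_i=-F$. The matrix $A(\nu)-\diag(\gamma)$ remains positive definite.

The vectors $g_i=f_i+r\gamma_i\nu_i$ sum to zero, so $(L\otimes I)\xi=g$ has a solution $\xi$, which does not depend on $q$. Let $p=q+\xi$. If the $q_i$ are far enough apart, the $p_i$ are more than $4r$ apart. The discs of radius $r$ centered at $p_i-r\nu_i$ are then disjoint.

We have $\nabla_i\Phi(p)=r\gamma_i\nu_i$, so $(p,0)$ is a deadlock with positive loads. In the basis $\nu_i^\perp$, the matrix of $Q$ is $A(\nu)-\diag(\gamma)\succ0$. Lemma~\ref{lem:linear} gives exponential stability. Moving all agents slightly outward gives an interior point of $\X$ in the open basin of attraction. Persistence follows from the inverse function theorem applied to $\Theta$.
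\end{proof}

The threshold does not depend on the barrier gains, the damping, or the input limit. Retuning the filter does not remove the deadlocks in (ii).

\begin{remark}
For linear springs, the closed loop depends on $(q,f)$ only through $f+(L\otimes I)q$. This expression ranges over all of $\R^{2n}$ even when the drives are equal. The crossing statement in (i) therefore also holds for almost every pair consisting of a nominal shape and a common drive above the threshold.
\end{remark}

\subsection{The Max-Cut Law}

The definition of $\Gamma(\G)$ is a nonconvex problem over all contact directions. We now show that its value is essentially combinatorial.

\begin{theorem}\label{thm:maxcut}
For every connected weighted graph,
\[
\sqrt2\,\MC(\G)\le\Gamma(\G)\le\frac{\sqrt2}{0.878}\,\MC(\G),
\]
and $\Gamma(\G)\le\sqrt2\sum_{\E}k_{ij}$. The lower bound is attained if $\G$ is bipartite, or if $\G$ is complete with equal weights and $n$ is even. Given $\G$ with integer weights and a rational $t$, it is NP-hard to decide whether $\Gamma(\G)\ge\sqrt2\,t$.
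\end{theorem}
\begin{proof}
\emph{Lower bound.} Take a maximum cut. Set $\nu_i=(1,0)$ on one side and $\nu_i=(0,1)$ on the other, and let $\gamma_i$ be the weight of the cut edges at $i$. Each cut edge contributes $k_{ij}(s_i^2+s_j^2)$ to \eqref{eq:A}, so $(\nu,\gamma)$ is supportable. Moreover, $\sum_i\gamma_i\nu_i=\MC(\G)\,(1,1)$.

\emph{Upper bounds.} Take a maximizing pair, and rotate it so that $\sum_i\gamma_i\nu_i=(\Gamma(\G),0)$. Write $\nu_i=(\cos\theta_i,\sin\theta_i)$ and $y_i=(\cos2\theta_i,\sin2\theta_i)$, and let
\[
E=\sum_{\E}k_{ij}\sin^2(\theta_i-\theta_j)=\sum_{\E}k_{ij}\frac{1-y_i^\top y_j}{2}.
\]
For $s_i=\cos\theta_i$ we have $2s_i\nu_i=(1,0)+y_i$. For $s_i=\sin\theta_i$ we have $2s_i\nu_i=(0,1)-y_i^\perp$. In both cases \eqref{eq:A} equals $E$, so supportability gives
\begin{equation}\label{eq:tests}
\sum_i\gamma_i\cos^2\theta_i\le E,\qquad\sum_i\gamma_i\sin^2\theta_i\le E .
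\end{equation}
In particular $\sum_i\gamma_i\le2E$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Gamma(\G)^2\le\Big(\sum_i\gamma_i\Big)\Big(\sum_i\gamma_i\cos^2\theta_i\Big)\le2E^2 .
\end{equation}
The two upper bounds follow from (F5) and from $E\le\sum_{\E}k_{ij}$. For a bipartite graph, $\sum_{\E}k_{ij}=\MC(\G)$.

\emph{Complete graphs.} Let $k_{ij}=a_ia_j$ with all $a_i>0$, and let $a=\sum_ia_i$. Then
\begin{equation}\label{eq:complete}
E=\tfrac14\Big(a^2-\Big\|\sum_ia_iy_i\Big\|^2\Big)\le\tfrac14a^2 .
\end{equation}
If the $a_i$ split into two parts of equal sum, the corresponding cut has weight $a^2/4$. Then $\Gamma(\G)=\sqrt2\,a^2/4=\sqrt2\,\MC(\G)$. This covers equal weights with $n$ even.

\emph{Hardness.} Conversely, suppose that $\Gamma(\G)\ge\sqrt2\,a^2/4$ for these weights. Then \eqref{eq:tests}--\eqref{eq:complete} are all equalities. Both test vectors lie in the kernel of the positive semidefinite matrix $A(\nu)-\diag(\gamma)$. Multiply the $i$th rows of these two equations by $\cos\theta_i$ and $\sin\theta_i$, respectively, and add them. The result is
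\[
\gamma_i=\sum_{j\ne i}k_{ij}\sin^2(\theta_i-\theta_j).
\]
This is positive, because $E>0$ means that the normals are not all parallel. Equality in \eqref{eq:cs} now forces $\cos\theta_i=1/\sqrt2$ for every $i$, so $y_i=(0,\pm1)$. Equality in \eqref{eq:complete} gives $\sum_ia_iy_i=0$, which is a split into two equal sums. We have thus reduced the NP-complete partition problem to the stated question.
\end{proof}

The product weights in this reduction were used by Delorme and Poljak \cite{delorme} for a relaxation of the maximum cut. The lower bound has a simple mechanical meaning. The obstacles deflect two groups of agents to opposite sides, with normals at $45^\circ$ to the line of travel, and the springs between the groups resist their separation.

\section{Mass-Spring Formation Dynamics}\label{sec:springs}

\subsection{A Design Rule Independent of Formation Size}

\begin{corollary}\label{cor:design}
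Let Assumptions~\ref{as:springs} and~\ref{as:discs} hold, and let $\bar u>0$ be arbitrary. Choose $\alpha_0,\alpha_1$ with $\bar v\le\sqrt\kappa\,r_{\min}$, a cruise velocity $v^\circ$ with $0<\|v^\circ\|<\bar v/2$, and a damping
\[
b>d_{\max}\max\Big\{\frac2\beta,\ \frac{r}{\sqrt2\,\|v^\circ\|}\Big\}.
\]
Let $f_i=bv^\circ+\eta_i$, where $\eta\in\R^{2n}$ is drawn once from a density supported sufficiently near $0$. With probability one, the solution from almost every state in $\X$ is safe, satisfies $\|u_i\|\le\bar u$, and crosses the field. Its velocities converge to $v^\circ+\sum_i\eta_i/(nb)$, and its shape approaches the critical set of $\tilde\Phi$.
\end{corollary}
\begin{proof}
We have $b\beta>2d_{\max}\ge\Lambda$. By Theorem~\ref{thm:maxcut}, $r\Gamma(\G)\le rnd_{\max}/\sqrt2<nb\|v^\circ\|$. For small $\eta$, it follows that $\|F\|>r\Gamma(\G)$ and $\|v^\star\|<\bar v/2$. Theorems~\ref{thm:safe}, \ref{thm:dichotomy}, and~\ref{thm:critical}(i) now apply.
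\end{proof}

As an illustration, the examples in \cite{butler} have $r=1$ and stiffness $6$ per unit mass. The critical drive per agent is $36\sqrt2/7\approx7.3$ for their seven-agent tree and $12\sqrt2\approx17.0$ for their complete graph on eight agents.

\subsection{Capture from the Nominal Shape}

Theorem~\ref{thm:critical}(ii) does not say whether an undisturbed formation reaches the deadlock. We show that it does for symmetric formations that move slowly.

Suppose that $\G$ has a cut in which the cut edges at every vertex have the same total weight $d$. Examples are regular bipartite graphs with their bipartition, and uniform complete graphs of even order split in half. For these, Theorem~\ref{thm:maxcut} gives $r\Gamma(\G)/n=rd/\sqrt2$, so the next result covers every common drive below the threshold.

\begin{proposition}\label{prop:capture}
For such a graph, take linear springs and the common drive $f_i=(0,-g)$, where $0<g<rd/\sqrt2$. Suppose that the first coordinates of the $q_i$ are more than $4r$ apart, and fix gains with $b\beta>\Lambda$. There are $n$ disjoint discs of radius $r$ with the following property. For all sufficiently small $\bar u$, the formation released from rest at $p_i=q_i+(0,y_0)$, with $y_0>r$, converges to an exponentially stable deadlock.
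\end{proposition}
\begin{proof}
Let $e_i=\pm1$ indicate the side of the cut. Put $x^\star=g/(2d)$ and $c=r/\sqrt2-x^\star>0$, and center disc $i$ at $q_i+(-e_ic,0)$. Consider configurations $p_i=q_i+(e_ix,y)$. While $|x|<r$ and $\bar u\le\kappa r$, each agent is affected only by its own disc. By reflection symmetry and uniqueness, the solution keeps this form. The point $(x,y)$ obeys \eqref{eq:nominal}--\eqref{eq:qp} with potential $\Phi_1=dx^2+gy$ and one disc centered at $(-c,0)$.

The point $P=(x^\star,r/\sqrt2)$ gives a deadlock with loads $\sqrt2g$. Normals on opposite sides of the cut are orthogonal, so $Q(\delta)\ge(d-\sqrt2g/r)\|\delta\|^2$. This deadlock is therefore exponentially stable in the full system.

Let $\chi=x+\dot x/\beta$, so that $\chi=x+O(\bar u)$ and $\chi(0)=0$. We have
\[
\beta\dot\chi=\sigma\cdot\big(-2dx+(\beta-b)\dot x\big)+\ell\,(x+c),
\]
where $\sigma>0$, and $\ell\ge0$ vanishes unless the filter is active. For small $\bar u$, the right side is positive at $\chi=-c/2$. Hence $\chi>-c/2$ up to the first time $t_1$ at which $\chi=x^\star$. Until then $|x+c|<r$, so safety keeps $y>0$.

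\emph{Case 1: $t_1=\infty$.} The solution does not cross. By Theorem~\ref{thm:dichotomy}, it is bounded and its limit points are deadlocks. They have the form $(x+c,y)=r(\sin\theta,\cos\theta)$ with $0<\theta\le\pi/4$, and \eqref{eq:kkt} requires
\[
g\tan\theta-2d(r\sin\theta-c)=0 .
\]
The left side has derivative at most $2g-\sqrt2\,dr<0$ on this interval. Its only zero is $\theta=\pi/4$, which is $P$.

\emph{Case 2: $t_1<\infty$.} At $t_1$ we have $\dot\chi\ge0$, while the first term of $\beta\dot\chi$ is negative for small $\bar u$. The filter is therefore active, and the agent is within $\bar u/\kappa$ of its disc. Since $x=x^\star+O(\bar u)$ and $y>0$, the agent is within $O(\bar u)$ of $P$.

The positive load and $Q\succ0$ make $P$ a strict local minimum of $\Phi_1$ outside the disc. Fix a small closed ball around $P$, independent of $\bar u$, that contains no other deadlock and on whose collision-free boundary $\Phi_1>\Phi_1(P)$. In this ball, $V=n\beta\Phi_1+O(\bar u)$ up to an additive constant. For small $\bar u$, \eqref{eq:diss} keeps the solution in the ball. Theorem~\ref{thm:dichotomy} then gives convergence to $P$.
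\end{proof}

\subsection{Sharpness for Distance Springs}

Theorem~\ref{thm:critical}(i) covers distance springs, but the converse in (ii) uses linear springs. For distance springs on a particular graph, a smaller drive may suffice. The constant nevertheless cannot be improved over all graphs. Consider an even ring with stiffness $k$, for which $r\Gamma(\G)/n=\sqrt2\,rk$.

\begin{proposition}\label{prop:ring}
Fix a rest length $R>0$ and a common drive $f_0$ with $0<\|f_0\|<\sqrt2\,rk$. For all sufficiently large even $n$, there are $n$ disjoint discs of radius $r$ among which the ring of distance springs has an exponentially stable deadlock, for any gains satisfying Assumption~\ref{as:gains}.
\end{proposition}
\begin{proof}
We use the strongly stretched configuration
\[
p_j=n^{3/2}\Big(\cos\frac{2\pi j}{n},\sin\frac{2\pi j}{n}\Big)+\frac{(-1)^j}{4k}f_0^\perp .
\]
Neighbors are at distance $2\pi\sqrt n+O(1)$. The spring potential has $\nabla\Psi(y)=ky-kRy/\|y\|$ and $\nabla^2\Psi(y)\succeq k(1-R/\|y\|)I$. The second difference of the circular part of $p_j$ is $O(n^{-1/2})$, and so is the sum of the unit vectors from $p_j$ to its two neighbors. Hence, uniformly in $j$,
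\[
\nabla_j\Phi=(-1)^jf_0^\perp-f_0+o(1).
\]
Write this vector as $\mu_j\nu_j$ with $\mu_j>0$ and $\|\nu_j\|=1$, and center disc $j$ at $p_j-r\nu_j$. For large $n$ the discs are disjoint and $(p,0)$ is a deadlock. We have $\mu_j=\sqrt2\|f_0\|+o(1)$ and $\nu_j^\top\nu_{j+1}=o(1)$, so
\[
Q(\delta)\ge\big(2k-\sqrt2\|f_0\|/r-o(1)\big)\|\delta\|^2 .
\]
This is positive definite for large $n$, and Lemma~\ref{lem:linear} applies.
\end{proof}

\section{Conclusion}

For planar spring formations among static disjoint discs, a smooth clip and two gain inequalities keep the standard high-order safety filter feasible and leave only two outcomes: crossing or approach to deadlock. In the worst case over fields and springs, the total drive $r\Gamma(\G)$ separates almost-everywhere crossing from stable trapping. This value is governed by the maximum cut of the spring graph, and per agent it is at most $rd_{\max}/\sqrt2$.

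The results do not bound the crossing time or give a size-independent bound on the deformation during passage. Other open directions are the critical drive in three dimensions, moving obstacles, and hard collision constraints between agents.

\end{document}
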